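\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\St}{\mathcal{S}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\W}{\mathcal{W}}
\newcommand{\Uc}{\mathcal{U}}
\newcommand{\Bc}{\mathcal{B}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\kl}{\mathrm{kl}}
\newcommand{\ip}[1]{\langle #1\rangle}
\newcommand{\norm}[1]{\lVert #1\rVert}

\newtheorem{definition}{Definition}[section]
\newtheorem{assumption}{Assumption}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{lemma}{Lemma}[section]

\title{From twice regularized MDPs back to robust MDPs:\\ the converse equivalence and its price}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
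A rectangular robust Markov decision process (MDP) can be written as a nominal MDP with a regularizer that depends on both the policy and the value. We study the converse: is every such twice regularized MDP a robust MDP, for one uncertainty set that depends on neither the policy nor the reward? On the original actions the answer is no, already for entropy regularization with a value-dependent temperature. We show that it becomes yes when actions may carry labels and time may be slowed down. Under a curvature and a full-support condition, one label per state gives an exact equivalence. For arbitrary regularizers, polynomially many labels give any prescribed accuracy, and the horizon grows by the total influence $\Lambda$ of the Bellman backup, which is at most $2$ for norms. We then prove that this price is necessary. There are twice regularized MDPs of size polynomial in $\Lambda$ such that any robust MDP that approximates their optimal values, with a horizon $L$ times longer, has size $\exp(\Omega(\Lambda/L))$. The bound allows auxiliary states and non-rectangular uncertainty, and our construction matches it up to a logarithm in the exponent. At equal horizon, regularization is therefore exponentially more succinct than robustness.
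\end{abstract}

\section{Introduction}

Robust MDPs protect a policy against model error by evaluating it under the worst model of an uncertainty set \cite{iyengar,nilim,wiesemann}. Regularized MDPs keep a single model and subtract a penalty from the Bellman update \cite{geist}. The first approach states a guarantee, while the second is easier to implement. An equivalence between them would let one design a penalty and read off the guarantee.

For penalties that depend on the policy alone, this equivalence is understood in both directions. Convex policy regularizers correspond to sets of adversarial rewards \cite{derman,husain,brekelmans}. Derman, Geist and Mannor \cite{derman} went on to show that uncertain transitions produce a penalty $\Omega_s(\pi_s,v)$ that also depends on the value function. This penalty is a support function, so it is convex in the policy and convex in the value. They studied the case of a product of norms under the name of twice regularized MDPs.

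Their theorem goes from an uncertainty set to a regularizer. Suppose that we start instead from a regularizer that is convex in each argument. Convex duality then gives an uncertainty set for each policy separately. That describes an environment which reacts to the agent's mixing probabilities, and it does not say which fixed models the agent is protected against. Policy-dependent sets already appear in the entropy examples of \cite{derman}. There the dependence can be removed, because only rewards are perturbed. We determine whether it can be removed in general, and at what cost.

Our approach treats a robust MDP as a communication protocol. The agent holds a value function $u$, and the adversary holds a guess $c$ of it. If the guess understates the backup, they must find a state where $c$ is below $u$. The number of actions limits how much can be said in one step, and the horizon limits the number of steps. Protocols of a suitable form give robust MDPs, and every robust MDP gives a protocol.

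Our contributions, collected in Table~\ref{tab}, are the following.
(i) We show that the converse fails on the original actions, but holds exactly with $|\St||\A|$ actions under a curvature and a full-support condition.
(ii) We show that every twice regularized MDP is, to any accuracy, a convex $s$-rectangular robust MDP on the same states, with a trade-off between actions and horizon.
(iii) We prove that this trade-off is optimal up to a logarithmic factor among all robust MDPs. This gives an exponential separation between the two frameworks at equal horizon.

\begin{table}[h]
\centering\small
\caption{Cost of a robust representation. Each original action is paired with a label. Here $H=1/(1-\gamma)$, $R$ bounds the values, and $\Lambda\le|\St|$ is the influence defined in Sec.~\ref{sec:prelim}.}
\label{tab}
\begin{tabular}{lllll}
\toprule
Regularizer & Error & Number of labels & Horizon factor & \\
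\midrule
Asm.~\ref{asm} & $0$ & $|\St|$ & finite & Thm.~\ref{thm:exact}\\
Any & $\epsilon$ & $O(|\St|RH/\epsilon)$ & $\Lambda$ & Thm.~\ref{thm:general}\\
Any & $\epsilon$ & $(14|\St|RH/\epsilon)^{\lceil 2\Lambda/L\rceil}$ & any $L\ge2$ & Thm.~\ref{thm:general}\\
Strictly dominated & $\epsilon$ & $|\St|\,\mathrm{polylog}(RH/\epsilon)$ & $O(\log(RH/\epsilon))$ & Thm.~\ref{thm:polylog}\\
\midrule
Worst case & $1/24$ & size at least $\exp(\Lambda/(2500L))$ & any $L$ & Thm.~\ref{thm:lower}\\
\bottomrule
\end{tabular}
\end{table}

\textbf{Notations.} The probability simplex over a finite set $\mathcal Z$ is $\Delta_{\mathcal Z}$. We write $\one$ for the all-ones vector, $\one_E$ for the indicator of $E$, and $x^{\pm}=\max\{\pm x,0\}$. Inequalities, maxima and absolute values of vectors are taken coordinatewise. The norm $\norm{\cdot}$ is Euclidean.

\section{Preliminaries}
\label{sec:prelim}

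We define the two models and then what it means for one to represent the other. Returns are multiplied by $1-\gamma$ throughout, so that different discount factors can be compared.

\paragraph{Twice regularized MDPs.}
Let $\St$ and $\A$ be finite, let $\gamma\in(0,1)$ and $H=1/(1-\gamma)$, and let $P_0$ be a transition kernel. For $\pi\in\Delta_\A$ put $P_0^\pi(\cdot|s)=\sum_a\pi(a)P_0(\cdot|s,a)$.

\begin{definition}
\label{def:r2}
A twice regularized MDP has, at each state $s$, a nonempty compact convex set $K_s\subseteq\Delta_\A$ and a continuous regularizer $\Omega_s:K_s\times\R^\St\to\R$. The regularizer is convex in each argument separately and is unchanged when a constant is added to its second argument. The backup
\[
g_s(\pi,v):=\ip{P_0^\pi(\cdot|s),v}-\Omega_s(\pi,v)
\]
is nondecreasing in $v$.
\end{definition}

The regularizers of \cite[Thm.~4.1]{derman} have these properties whenever the uncertainty set is compact and consists of stochastic kernels. The usual choice is $K_s=\Delta_\A$. A smaller set, such as a trust region, amounts to a policy regularizer that takes the value $+\infty$. A policy is \emph{admissible} if $\pi_s\in K_s$ for all $s$.

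For a reward $r\in[0,1]^{\St\times\A}$, let
\[
[T^\pi v](s):=(1-\gamma)\ip{\pi_s,r(s,\cdot)}+\gamma g_s(\pi_s,v).
\]
The backup is monotone and commutes with adding constants, so it is $1$-Lipschitz for $\norm{\cdot}_\infty$. Thus $T^\pi$ and $\max_\pi T^\pi$ are contractions, with fixed points $v^\pi$ and $v^*=\max_\pi v^\pi$. These lie in $[-R,R]^\St$, where $R:=1+\gamma H\max_{s,\pi}|\Omega_s(\pi,0)|$.

Let $\lambda_{s,\pi}(i)$ be the Lipschitz constant of $g_s(\pi,\cdot)$ in coordinate $i$. The \emph{influence} of the model is
\[
\Lambda:=\sup_{s\in\St,\ \pi\in K_s}\ \sum_{i\in\St}\lambda_{s,\pi}(i)\ \in[1,|\St|].
\]
If $\Omega_s(\pi,\cdot)-\Omega_s(\pi,0)$ is always a seminorm, then $\Lambda\le2$. Indeed, monotonicity bounds the seminorm of $\one_{\{i\}}$ by $P_0^\pi(i|s)$, so $\lambda_{s,\pi}(i)\le2P_0^\pi(i|s)$.

\paragraph{Robust MDPs.}
A robust MDP has finite spaces $\St'$ and $\A'$, a discount factor $\gamma'$, and a nonempty set $\Uc$ of models $(P,b)$. Here $P$ is a stochastic kernel and $b\in\R^{\St'\times\A'}$ is a reward perturbation. The two may be coupled, and $\Uc$ may be unbounded. For a reward $r'$, a policy $\rho$ has robust value
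\[
v^{\rho,\Uc}(s):=\inf_{(P,b)\in\Uc}(1-\gamma')\,\E^{\rho,P}\Big[\sum_{t\ge0}\gamma'^{\,t}(r'+b)(s_t,a_t)\ \Big|\ s_0=s\Big].
\]
The optimal value $v^{*,\Uc}$ is the supremum over randomized history-dependent policies. The set $\Uc$ is $s$-rectangular if it is a product over states. The \emph{size} of the robust MDP is $|\St'||\A'|$, and its \emph{horizon factor} is $L:=(1-\gamma)/(1-\gamma')$.

\paragraph{Extensions and simulations.}
We prove upper bounds for a demanding notion of representation and lower bounds for a permissive one. When $\A'=\A\times\W$, we call the elements of $\W$ \emph{labels}. A stationary policy on $\A'$ is a \emph{lift} of its marginal on $\A$.

\begin{definition}[Extension]
\label{def:ext}
An $\epsilon$-extension is a robust MDP with states $\St$, actions $\A\times\W$ and a convex $s$-rectangular set $\Uc$, such that the following holds for every $r\in[0,1]^{\St\times\A}$, with $r'(s,(a,\omega))=r(s,a)$.
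(i) Every lift $\rho$ of an admissible $\pi$ has $v^{\rho,\Uc}\le v^\pi+\epsilon$, and some lift has $v^{\rho,\Uc}\ge v^\pi-\epsilon$.
(ii) If $\pi_s\notin K_s$, every lift of $\pi$ has robust value $-\infty$ at $s$.
(iii) $\norm{v^{*,\Uc}-v^*}_\infty\le\epsilon$.
\end{definition}

A single uncertainty set thus serves all rewards and all policies. The marginal of an optimal stationary policy of the extension is $2\epsilon$-optimal for the regularized problem.

\begin{definition}[Simulation]
An $\epsilon$-simulation is any robust MDP, together with a map $\iota:\St\to\St'$ and a nonnegative matrix $\Phi$ with row sums at most $1$, such that the reward $r'=\Phi r$ gives $|v^{*,\Uc}(\iota(s))-v^*(s)|\le\epsilon$ for all $s\in\St$ and $r\in[0,1]^{\St\times\A}$.
\end{definition}

Every extension is a simulation. A simulation may also add states, discard the original actions, and use a non-convex or non-rectangular set.

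\paragraph{Minimax.}
We use the following case of the Kneser--Fan theorem \cite{fan}. Let $C$ be compact and convex and let $D$ be convex. If $f:C\times D\to\R$ is affine in each argument and continuous in the first, then $\sup_C\inf_Df=\inf_D\sup_Cf$.

\section{An exact equivalence}
\label{sec:exact}

We first show that labels are needed, and then that a few of them restore the equivalence exactly.

\paragraph{Entropy with a value-dependent temperature.}
Replace the policy norm of \cite{derman} by relative entropy, and center the value norm:
\begin{equation}
\label{eq:entropy}
\Omega_s(\pi,v)=\big(\alpha^r+\alpha^P\kappa(v)\big)\sum_a\pi(a)\ln\big(|\A|\pi(a)\big),
\qquad \kappa(v):=\min_{c\in\R}\norm{v-c\one}.
\end{equation}
Take $|\St|,|\A|\ge2$, $K_s=\Delta_\A$, $\alpha^r>0$ and $0<\alpha^P\ln|\A|<\min_{s,a,i}P_0(i|s,a)$. This satisfies Def.~\ref{def:r2}. For $\alpha^P=0$ it would be a reward-robust MDP, but any positive $\alpha^P$ breaks the correspondence (see proof in Appx.~\ref{apx:entropy}).

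\begin{proposition}
\label{prop:entropy}
For the regularizer \eqref{eq:entropy}, there is no $s$-rectangular robust MDP on $\St\times\A$, with any horizon factor $L\ge1$, whose evaluation operator equals $v\mapsto v+(T^\pi v-v)/L$ on $[-R,R]^\St$ for every $\pi$.
\end{proposition}

The slope of the entropy is unbounded. Matching it would require negative transition probabilities for rarely played actions.

\paragraph{One label per state.}
The next assumption says that the failure of joint convexity is at most quadratic in the value, and that every state has some influence.

\begin{assumption}
\label{asm}
There are $M,w>0$ such that, for every $s$ and on $K_s\times[-3R,3R]^\St$, the function $\Omega_s(\pi,v)+M\norm v^2$ is jointly convex and $g_s(\pi,v)-w\ip{\one,v}$ is nondecreasing in $v$.
\end{assumption}

By a Schur complement, the first condition holds for every $C^2$ regularizer that is uniformly strongly convex in the policy. The regularizer \eqref{eq:entropy} is not smooth, but it satisfies both conditions (Appx.~\ref{apx:entropy}).

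\begin{theorem}[Exact equivalence]
\label{thm:exact}
Under Asm.~\ref{asm}, a twice regularized MDP has a $0$-extension with $\W=\St$.
\end{theorem}

The proof is in Appx.~\ref{apx:exact}. The agent reveals the value function through the frequencies of its labels, which are exponential in the values. The resulting horizon factor is at most $|\St|\exp(60RM/w)$. We now remove both this exponential and the assumption, at the cost of an arbitrarily small error.

\section{General twice regularized MDPs}
\label{sec:general}

Our starting point is the identity
\begin{equation}
\label{eq:identity}
g_s(\pi,u)=\min_{c\in\R^\St}\Big\{g_s(\pi,c)+\sum_i\lambda_{s,\pi}(i)\,\big(u(i)-c(i)\big)^+\Big\}.
\end{equation}
We read it as a game. The adversary quotes a price $c(i)$ for each state and pays the backup of these prices as a reward. For fixed $c$ this payment is concave in $\pi$, so reward uncertainty can produce it. The agent may then move to a state at the quoted price. An adversary who quotes too little loses at least what it saved, provided that the agent can point to an underpriced state. Labels serve this purpose: each one reports the values of $k$ sampled states.

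\begin{theorem}[General equivalence]
\label{thm:general}
Consider a twice regularized MDP of influence at most $\Lambda$. Let $\epsilon\in(0,1]$, $L\ge1$, and let $k\ge1$ be an integer with
\[
(1-1/\Lambda)^k\le\max\Big\{1-\frac1L,\ \frac{\epsilon}{12RH}\Big\}.
\]
Then there is an $\epsilon$-extension with horizon factor $L$ and at most $(14|\St|RH/\epsilon)^k$ labels.
\end{theorem}

The proof is in Appx.~\ref{apx:general}. The condition holds with $k=1$ when $L=\Lambda$, and with $k=\lceil2\Lambda/L\rceil$ when $L\ge2$. It also holds at the original discount factor, $L=1$, with $k=\lceil\Lambda\ln(12RH/\epsilon)\rceil$. The bound $\Lambda\le2$ of Sec.~\ref{sec:prelim} gives the following.

\begin{corollary}
Suppose that $\Omega_s(\pi,\cdot)-\Omega_s(\pi,0)$ is a seminorm, which may vary with $s$ and $\pi$. Then there is an $\epsilon$-extension with twice the horizon and at most $14|\St|RH/\epsilon$ labels.
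\end{corollary}

The factor $1/\epsilon$ comes from writing a value in full on a label. If the regularizer stays strictly within the range allowed by monotonicity, a short hash of the value is enough (see proof in Appx.~\ref{apx:polylog}).

\begin{theorem}[Logarithmic dependence on accuracy]
\label{thm:polylog}
Suppose that for some $\theta<1$ and all $s,\pi,u,c$,
\[
|\Omega_s(\pi,u)-\Omega_s(\pi,c)|\le\theta\,\ip{P_0^\pi(\cdot|s),|u-c|}.
\]
Let $\epsilon\in(0,1]$ and $m=\lceil\log_2(14RH/\epsilon)\rceil$. Then there is an $\epsilon$-extension with horizon factor at most $2m$ and $O(|\St|m^5/(1-\theta)^2)$ labels.
\end{theorem}

This covers \eqref{eq:entropy}, with $\theta=\alpha^P\ln|\A|/\min P_0$. In all three constructions, the uncertainty set at $s$ is built from the backup $g_s$ and the global parameters, without solving the MDP.

\section{The price of the equivalence}
\label{sec:lower}

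Thm.~\ref{thm:general} pays for a large influence with either a long horizon or many actions. Could auxiliary states, or uncertainty that is coupled across states, avoid both? The following result shows that they cannot (see proof in Appx.~\ref{apx:lower}).

\begin{theorem}[Exponential separation]
\label{thm:lower}
For every sufficiently large integer $\Lambda$, there is a twice regularized MDP with $\gamma=1/2$, $R=1$, $n=1000\Lambda^3$ actions, $n+2$ states and influence at most $\Lambda$, such that every $\frac1{24}$-simulation of it satisfies
\begin{equation}
\label{eq:lower}
L\cdot\ln\big(|\St'||\A'|\big)\ \ge\ \Lambda/2500 .
\end{equation}
If the bounds on $R$ and on the influence are dropped, \eqref{eq:lower} also holds for an instance of the same size with $K_s=\Delta_\A$ at all states.
\end{theorem}

The proof takes a reward with a high optimal value and a reward with a low one. It plays a good policy for the first against a good adversary for the second. The trajectory must spend a constant fraction of its discounted time where the first reward exceeds the second. In our instance, finding such a place means finding a common element of two sets of density $1/\Lambda$, which takes $\Omega(\Lambda)$ bits of communication. The relevant part of the trajectory carries only $O(L\ln(|\St'||\A'|))$ bits.

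For the first instance, Thm.~\ref{thm:general} applies with $k=\lceil13\Lambda/L\rceil$. The two bounds therefore agree up to a logarithm.

\begin{corollary}
For that instance and $1\le L\le\Lambda$, the least size of a $\frac1{24}$-simulation with horizon factor $L$ lies between $\exp(\Omega(\Lambda/L))$ and $\exp(O(\Lambda\ln\Lambda/L))$. At the original discount factor, it is $\exp(\tilde\Theta(n^{1/3}))$.
\end{corollary}

The direction proved in \cite{derman} keeps the states, the actions and the discount factor. Its converse holds with polynomial size only if the horizon is allowed to grow.

\section{Related Work}

Husain et al.~\cite{husain} and Brekelmans et al.~\cite{brekelmans} derive adversarial rewards from regularizers that do not depend on the value. Eysenbach and Levine \cite{eysenbach} show that maximum entropy objectives bound certain robust objectives from below. The works \cite{derman,derman23,kumar} start from a transition uncertainty set and compute its regularizer. Grand-Cl\'ement, Si and Wang \cite{gsw} characterize the uncertainty sets that admit dynamic programming. We ask which dynamic programs admit an uncertainty set.

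The closest precedents for our upper bounds are the minimax representations of monotone nonexpansive maps by Kolokoltsov \cite{kolokoltsov} and by Akian, Gaubert and Hochart \cite{agh}. They express such a map as the operator of a game in which one player announces a whole vector, and \eqref{eq:identity} is a variant of this idea. Turning such a game directly into a finite robust MDP takes exponentially many states or actions. In our constructions the adversary's vector is never revealed, the uncertainty set is convex, and the agent has few actions. An exponential change of variables similar to that of Thm.~\ref{thm:exact} was used by Grand-Cl\'ement and Petrik \cite{gp} to obtain convex programs. The hashing in Thm.~\ref{thm:polylog} adapts the randomized protocol for comparing two integers \cite{nisan}.

Our lower bound follows the method of Karchmer and Wigderson \cite{kw}, who turn a monotone formula into a protocol for finding a coordinate where two inputs differ. Raz and Wigderson \cite{rw} combined it with randomized lower bounds. Protocols play a similar role for extended formulations of polytopes \cite{yannakakis,faenza}. Disjointness and intersection problems under product distributions are studied in \cite{bfs,bfm}. We need a version in which \emph{every} pair of sets has an intersection of about the typical size, and we prove it from scratch. We know of no earlier lower bound on the size of robust representations of a regularizer.

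\section{Conclusion and future work}

Twice regularized MDPs can be represented by robust MDPs whose uncertainty set is independent of the policy and of the reward. The representation is exact under Asm.~\ref{asm} and arbitrarily accurate in general. Its worst-case cost, measured as the horizon factor times the logarithm of the size, is the influence of the backup up to logarithmic factors.

These are results about representation. We do not claim that linear optimization over the constructed uncertainty sets is efficient, and it would be useful to know when it can be. Our lower bound uses a constant discount factor, and we do not know whether the same factor $L$ is needed as $\gamma\to1$. It is also open whether the exact equivalence can be obtained with a polynomial horizon factor.

\appendix
\section*{Appendix}
This appendix contains the proofs. We write $u_i$ for $u(i)$, and we drop the index from $g_s$ when the state is fixed.

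\section{An exact equivalence}

\subsection{Reduction to one step}

Let $\Bc_s:=\{u\in\R^\St:u_s=0,\ \norm u_\infty\le2R\}$. A \emph{local model} at $s$ assigns to each action $a'\in\A'$ a distribution $P(\cdot|a')\in\Delta_\St$ and a payment $h(a')\in\R$. Its payoff is
\[
F(\rho,u):=\sum_{a'}\rho(a')\big(h(a')+\ip{P(\cdot|a'),u}\big),\qquad\rho\in\Delta_{\A'}.
\]
We parametrize horizon factors $L\ge1$ by
\[
\beta:=\frac{\gamma}{L-1+\gamma}\in(0,1].
\]
With $\gamma'=1-(1-\gamma)/L$, this gives $\gamma'\beta=\gamma/L$ and $\beta L\le1$.

\begin{lemma}
\label{lem:step}
Let $\A'=\A\times\W$ and $\eta\ge0$. Suppose that each state $s$ has a nonempty family of local models such that, for all $\pi\in K_s$ and $u\in\Bc_s$:
\begin{itemize}
\item[(a)] some lift $\rho$ of $\pi$ has $\inf F(\rho,u)\ge\beta(g_s(\pi,u)-\eta)$;
\item[(b)] every lift $\rho$ of $\pi$ has $\inf F(\rho,u)\le\beta(g_s(\pi,u)+\eta)$.
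\end{itemize}
Here the infima are over the family. Then there is an $\eta H$-extension with labels $\W$ and horizon factor $L$.
\end{lemma}

\begin{proof}
Take the convex hull of each family. Also allow adding to $h(a,\omega)$ any $z(a)$ such that $\ip{\pi,z}\ge0$ for all $\pi\in K_s$. The infima in (a) and (b) do not change. If $\pi\notin K_s$, separation gives such a $z$ with $\ip{\pi,z}<0$, so the infimum becomes $-\infty$. Let $\Uc$ be the product of these convex sets, with reward perturbations $b=\gamma'h/(1-\gamma')$. Scaling $z$ proves Def.~\ref{def:ext}(ii).

Let $v\in[-R,R]^\St$ and $u=v-v_s\one\in\Bc_s$. In a fixed model, the Bellman update of $v$ at $s$ under a lift $\rho$ of $\pi$ is
\[
(1-\gamma')\ip{\pi_s,r(s,\cdot)}+\gamma'\big(v_s+F(\rho_s,u)\big).
\]
If $F$ is replaced by $\beta g_s(\pi_s,u)$, this expression equals $v_s+([T^\pi v](s)-v_s)/L$. An error $\beta\eta$ in $F$ changes it by $\gamma\eta/L\le(1-\gamma')\eta H$.

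Take $v=v^\pi$. Under the lift from (a), the update is at least $v^\pi-(1-\gamma')\eta H$ in every model. Iterating gives $v^{\rho,\Uc}\ge v^\pi-\eta H$. For any lift and any $\delta>0$, (b) and rectangularity give a model in which the update is at most $v^\pi+(1-\gamma')(\eta H+\delta)$. Iterating and letting $\delta\to0$ completes the proof of (i). It also follows that $v^{*,\Uc}\ge v^*-\eta H$.

Now take $v=v^*$. At each state, the supremum over $\rho_s$ of the infimum over local models of the update is at most $v^*_s+(1-\gamma')\eta H$. By the minimax theorem, some local model makes the update at most $v^*_s+(1-\gamma')(\eta H+\delta)$ for all actions. In the MDP formed by these local models, every history-dependent policy has value at most $v^*+\eta H+\delta$. This proves (iii).
\end{proof}

\subsection{Proof of Proposition~\ref{prop:entropy}}
\label{apx:entropy}

\begin{proof}
Suppose that such a robust MDP exists, and fix $s$. By the computation in Lemma~\ref{lem:step}, its local models satisfy $\inf F(\pi,u)=\beta g(\pi,u)$ for all $\pi\in\Delta_\A$ and all $u\in[-R,R]^\St$ with $u_s=0$. Fix such a $u\ne0$ with $\norm u_\infty\le R/2$, so that $\kappa(u)>0$. Fix also a fully mixed $\pi_0$, and choose local models with $F_j(\pi_0,u)\to\beta g(\pi_0,u)$.

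The gap $F_j(\pi_0,tu)-\beta g(\pi_0,tu)$ is nonnegative and affine for $t\in[0,2]$. It tends to zero at $t=1$, hence also at $t=0$. For $t\in\{0,1\}$, the affine functions $F_j(\cdot,tu)$ therefore lie above $\beta g(\cdot,tu)$ and touch it at $\pi_0$ in the limit. The latter function is differentiable at $\pi_0$. Comparing difference quotients in two opposite directions shows that the slopes of $F_j(\cdot,tu)$ along the simplex converge to its derivative.

Take the direction $\one_{\{a\}}-\one_{\{a'\}}$ and subtract the case $t=0$ from the case $t=1$:
\[
\ip{P_j(\cdot|a)-P_j(\cdot|a'),u}\ \longrightarrow\
\beta\ip{P_0(\cdot|s,a)-P_0(\cdot|s,a'),u}-\beta\alpha^P\kappa(u)\ln\frac{\pi_0(a)}{\pi_0(a')}.
\]
The left side is at most $2\norm u_\infty$ in absolute value. The right side is unbounded as $\pi_0$ varies, which is a contradiction.
\end{proof}

\paragraph{The regularizer \eqref{eq:entropy} satisfies Asm.~\ref{asm}.}
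Write $D(\pi)\in[0,\ln|\A|]$ for the relative entropy. Since $\kappa$ is $1$-Lipschitz in each coordinate, we can take $w=\min P_0-\alpha^P\ln|\A|$.

Let $M'=|\A|/(2\alpha^r)$ and $f(\pi,t)=(\alpha^r+t)D(\pi)+M't^2$ for $t\ge0$. At a fully mixed $\pi$, its second derivative in a direction $(\xi,\zeta)$ with $\sum_a\xi_a=0$ is
\[
(\alpha^r+t)N^2+2\zeta\sum_a\xi_a\ln\pi(a)+2M'\zeta^2,\qquad N^2:=\sum_a\xi_a^2/\pi(a).
\]
By Cauchy--Schwarz and $x\ln^2x\le1$ on $(0,1]$, the middle sum is at most $N\sqrt{|\A|}$ in absolute value. The expression is therefore nonnegative. So $f$ is convex, and it is nondecreasing in $t$. It follows that $f(\pi,\alpha^P\kappa(v))$ is jointly convex. Since $\norm v^2-\kappa(v)^2$ is convex, we can take $M=M'(\alpha^P)^2$.

\subsection{Proof of Theorem~\ref{thm:exact}}
\label{apx:exact}

\begin{proof}
Set $\tau=w/(15M)$, $Z=|\St|e^{2R/\tau}$ and $\beta=e^{-2R/\tau}/Z$. Fix $s$.

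\emph{An exponential majorant.}
Let $\pi_0$ be in the relative interior of $K_s$, and let $c\in\Bc_s$. The concave function $g-M\norm v^2$ has a supergradient at $(\pi_0,c)$. This gives $z\in\R^\A$ and $q\in\R^\St$ with $\ip{\pi_0,z}=g(\pi_0,c)$ and
\begin{equation}
\label{eq:quad}
g(\pi,u)\le\ip{\pi,z}+\ip{q,u-c}+M\norm{u-c}^2\quad\text{on }K_s\times[-3R,3R]^\St .
\end{equation}
Taking $\pi=\pi_0$ and $u=c\pm t\one_{\{i\}}$ with $t\downarrow0$ shows that $w\le q_i\le1$. We claim that for $\pi\in K_s$ and $u\in\Bc_s$,
\begin{equation}
\label{eq:exp}
g(\pi,u)\le\ip{\pi,z}+\tau\sum_{i\ne s}q_i\big(e^{(u_i-c_i)/\tau}-1\big).
\end{equation}
By monotonicity, we may bound $g(\pi,u)$ by applying \eqref{eq:quad} at $\max\{u,c-2\tau\one\}\in\Bc_s$. Put $x=u_i-c_i$. If $x\ge-2\tau$, Taylor's formula gives $\tau(e^{x/\tau}-1)\ge x+x^2/(15\tau)$. Coordinate $i$ then contributes $q_ix+Mx^2\le q_i\tau(e^{x/\tau}-1)$. If $x<-2\tau$, it contributes $-2q_i\tau+4M\tau^2\le-q_i\tau\le q_i\tau(e^{x/\tau}-1)$. This proves \eqref{eq:exp}.

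\emph{The local models.}
There is one model for each $\pi_0$ and $c$ as above and each $d\in\Bc_s$. Under label $i\ne s$, it moves to $i$ with probability $p_i=\beta Zq_ie^{-c_i/\tau}\le1$ and otherwise stays at $s$. Under label $s$ it stays, and we set $p_s=0$. The payment is
\[
h(a,i)=\beta z(a)+\beta\tau\sum_{j\ne s}q_j\big(e^{(d_j-c_j)/\tau}-1\big)-p_id_i .
\]
If $\rho$ is a lift of $\pi$ with label marginal $\sigma$, then
\[
F(\rho,u)=\beta\ip{\pi,z}+\beta\sum_{i\ne s}q_i\Big[e^{-c_i/\tau}\big(\tau e^{d_i/\tau}+Z\sigma_i(u_i-d_i)\big)-\tau\Big].
\]

\emph{Verification of Lemma~\ref{lem:step} with $\eta=0$.}
For (a), take $\sigma_i=e^{u_i/\tau}/Z$ for $i\ne s$, and put the remaining mass on $s$. Convexity of the exponential gives $\tau e^{d_i/\tau}+e^{u_i/\tau}(u_i-d_i)\ge\tau e^{u_i/\tau}$. By \eqref{eq:exp}, $F(\rho,u)\ge\beta g(\pi,u)$ in every model.

For (b), take $c=d=u$. Then $F(\rho,u)=\beta\ip{\pi,z}$ for every lift. Let $\pi_0=(1-t)\pi+t\bar\pi$, with $\bar\pi$ fixed in the relative interior of $K_s$. By \eqref{eq:quad},
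\[
(1-t)\ip{\pi,z}=g(\pi_0,u)-t\ip{\bar\pi,z}\le g(\pi_0,u)-tg(\bar\pi,u).
\]
Letting $t\downarrow0$ proves (b). Finally, $L\le1/\beta=|\St|\exp(60RM/w)$.
\end{proof}

\section{General twice regularized MDPs}

\subsection{From protocols to extensions}

Let $\eta=\epsilon/(2H)$ and $G=\eta\mathbb Z\cap[-3R,3R]$, so that $|G|\le14RH/\epsilon$. Let $G_s=\{x\in G^\St:x_s=0\}$.

\begin{lemma}
\label{lem:protocol}
Suppose that each state $s$ has a map $J:\W\times G_s\to\St$ with the following property. For all $\pi\in K_s$ and $x\in G_s$, there is a distribution of labels $\omega$ such that
\begin{equation}
\label{eq:protocol}
\E_\omega\big[(x-c)_{J(\omega,c)}\big]\ge\beta\big(g_s(\pi,x)-g_s(\pi,c)-\eta\big)\qquad\text{for all }c\in G_s .
\end{equation}
Then there is an $\epsilon$-extension with labels $\W$ and horizon factor $L$.
\end{lemma}

\begin{proof}
Use one local model for each $c\in G_s$ and each $z\in\R^\A$ with $\ip{\cdot,z}\ge g(\cdot,c)$ on $K_s$. Under action $(a,\omega)$, it moves to $J=J(\omega,c)$ and pays $\beta z(a)-c_J$. Thus
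\[
F(\rho,u)=\beta\ip{\pi,z}+\E_\omega\big[(u-c)_{J(\omega,c)}\big].
\]
Given $u\in\Bc_s$, round it down to $x\in G_s$. Draw the label as in \eqref{eq:protocol}, independently of the action. In every model,
\[
F\ge\beta g(\pi,c)+\beta\big(g(\pi,x)-g(\pi,c)-\eta\big)\ge\beta\big(g(\pi,u)-2\eta\big).
\]
Conversely, round $u$ up to $c\in G_s$. Then $F\le\beta\ip{\pi,z}$ for every lift. A continuous concave function on $K_s$ is the infimum of its affine majorants, so $\inf F\le\beta g(\pi,c)\le\beta(g(\pi,u)+\eta)$. Lemma~\ref{lem:step} applies with error $2\eta$, and $2\eta H=\epsilon$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:general}}
\label{apx:general}

\begin{proof}
Let $\W=(\St\times G)^k$. For $\omega=(i_l,t_l)_{l\le k}$, let $J(\omega,c)$ be a state $i_l$ that maximizes $t_l-c_{i_l}$ if this maximum is positive, and let $J(\omega,c)=s$ otherwise. Given $\pi$ and $x$, let $\nu$ be the distribution proportional to $\lambda_{s,\pi}$. Draw $i_1,\dots,i_k$ independently from $\nu$, and set $t_l=x_{i_l}$.

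Fix $c$ and put $y=x-c$, so that $y_s=0$ and $y\le6R$. Raising the coordinates in a set $E$ by $\delta\ge0$ raises $g(\pi,\cdot)$ by at most $\delta\min\{1,\Lambda\nu(E)\}$. We pass from $c$ to $c+y^+\ge x$ through the level sets of $y^+$ and obtain
\[
g(\pi,x)-g(\pi,c)\le I:=\int_0^{6R}\min\{1,\Lambda\nu(y>t)\}\,dt\le6R .
\]
The function $\varphi(p)=1-(1-p)^k$ is concave and increasing on $[0,1]$, with $\varphi(0)=0$. Hence $\varphi(p)\ge\varphi(1/\Lambda)\min\{1,\Lambda p\}$, and
\[
\E[y_J]=\E\max\{0,y_{i_1},\dots,y_{i_k}\}=\int_0^{6R}\varphi\big(\nu(y>t)\big)\,dt\ge\varphi(1/\Lambda)\,I .
\]
By the choice of $k$, either $\varphi(1/\Lambda)\ge1/L\ge\beta$ or $\varphi(1/\Lambda)\ge1-\eta/(6R)$. In the first case $\E[y_J]\ge\beta I$. In the second, $\E[y_J]\ge(I-\eta)^+\ge\beta(I-\eta)$. Both imply \eqref{eq:protocol}.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:polylog}}
\label{apx:polylog}

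\begin{proof}
Take $\beta=1/(2m)$, so that $L\le2m$. Encode the elements of $G$ by their ranks, written with $m$ bits and the most significant bit first. Let $q$ be the least prime that is at least $2m^2/(1-\theta)$. For $t\in G$ with bits $t^1,\dots,t^m$, define
\[
\mathrm{hash}_{j,\zeta}(t)=\sum_{l<j}t^l\zeta^l\bmod q .
\]
If the first $j-1$ bits of two elements differ, their hashes agree for at most $m$ of the $q$ residues $\zeta$.

Given $\pi$ and $x$, draw $i\sim\nu:=P_0^\pi(\cdot|s)$, a uniform $j\in\{1,\dots,m\}$ and a uniform residue $\zeta$, independently. The label lists $i$, $j$, $\zeta$, $\mathrm{hash}_{j,\zeta}(x_i)$ and bit $j$ of $x_i$. There are $2|\St|mq^2$ labels, which is within the stated bound by Bertrand's postulate. Let $J(\omega,c)=i$ if the listed bit is $1$, bit $j$ of $c_i$ is $0$, and the listed hash equals that of $c_i$. Call this event acceptance, and otherwise let $J(\omega,c)=s$.

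Condition on $i$. If $x_i>c_i$, acceptance occurs when $j$ is the first differing bit, so it has probability at least $1/m=2\beta$. If $x_i<c_i$, acceptance requires different prefixes with equal hashes, so it has probability at most $m/q\le(1-\theta)\beta$. With $y=x-c$,
\[
\E[y_J]\ge\beta\ip{\nu,\,2y^+-(1-\theta)y^-}\ge\beta\ip{\nu,\,y+\theta|y|}\ge\beta\big(g(\pi,x)-g(\pi,c)\big).
\]
Lemma~\ref{lem:protocol} concludes the proof.
\end{proof}

\section{The price of the equivalence}
\label{apx:lower}

Throughout this section, $p=1/\Lambda$, $n=1000\Lambda^3$, $N=4^\Lambda$, and $\Lambda$ is sufficiently large. We write $[n]=\{1,\dots,n\}$, and $\kl(x)$ for the relative entropy of $\mathrm{Bernoulli}(x)$ from $\mathrm{Bernoulli}(p)$.

\subsection{Two families of sets}

Given $X_1,\dots,X_N,Y_1,\dots,Y_N\subseteq[n]$ and a nonempty $E\subseteq[N]$, let $x_i(E)$ be the fraction of indices $k\in E$ with $i\in X_k$. Define $y_i(E)$ likewise from the sets $Y_l$.

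\begin{lemma}
\label{lem:sets}
The sets can be chosen so that:
\begin{itemize}
\item[(a)] every $X_k$ is nonempty, and $2p/3\le|X_k\cap Y_l|/|X_k|\le3p/2$ for all $k,l$;
\item[(b)] if $|E|\ge n$, both $\sum_i\kl(x_i(E))$ and $\sum_i\kl(y_i(E))$ are at most $2\ln(N/|E|)+6$;
\item[(c)] $\sum_i(x_i([N])-p)(y_i([N])-p)\le p$.
\end{itemize}
\end{lemma}

\begin{proof}
Put each element in each set independently with probability $p$. We show that each property fails with probability tending to zero.

(a) The sizes $|X_k|$ and $|X_k\cap Y_l|$ are binomial, with means $pn$ and $p^2n=1000\Lambda$. By Chernoff's bound, each differs from its mean by more than a fifth of it with probability at most $2e^{-1000\Lambda/75}$. There are at most $2\cdot16^\Lambda$ such sizes.

(b) Fix $E$ with $|E|=e_0\ge n$. The variables $Z_i=e_0\,\kl(x_i(E))$ are independent, and Chernoff's bound gives $\Pr(Z_i\ge t)\le2e^{-t}$. Hence $\E e^{Z_i/2}\le3$. By Markov's inequality, the claimed bound fails with probability at most $3^n(e_0/N)^{e_0}e^{-3e_0}$. There are at most $(eN/e_0)^{e_0}$ sets of this size. The total failure probability for the two families is at most $2\sum_{e_0\ge n}(3/e^2)^{e_0}$.

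(c) The sum has mean zero and variance at most $np^2/N^2$. It exceeds $p$ with probability at most $n/N^2$.
\end{proof}

Fix such sets. A \emph{rectangle} is a nonempty set $E\times E'\subseteq[N]^2$.

\begin{lemma}
\label{lem:rect}
Partition $[N]^2$ into $Q$ rectangles and assign an element of $[n]$ to each. If the element assigned to $(k,l)$ belongs to $X_k\cap Y_l$ for at least $1/25$ of all pairs, then $\ln Q\ge\Lambda/250$.
\end{lemma}

\begin{proof}
We first show that for all $x,y\in[0,1]$,
\begin{equation}
\label{eq:kl}
\big((x-p)(y-p)\big)^-\le4p\big(\kl(x)+\kl(y)\big).
\end{equation}
By symmetry, assume $x>p>y$. We use the standard bound $\kl(t)\ge(t-p)^2/(2\max\{t,p\})$. If $x\le2p$, the left side is at most $\frac12(x-p)^2+\frac12(p-y)^2\le2p\,\kl(x)+p\,\kl(y)$. If $x>2p$, then $\kl(x)\ge(x-p)/4$, and the left side is at most $p(x-p)\le4p\,\kl(x)$.

Suppose that $\ln Q<\Lambda/250$. Give $E\times E'$ the weight $\mu=|E||E'|/N^2$. Call it thin if one of its sides has fewer than $n$ elements. Thin rectangles have total weight at most $Qn/N\le\delta:=n2^{-\Lambda}$.

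For each rectangle, put
\[
C_i=(x_i(E)-p)(y_i(E')-p),\qquad C=\sum_iC_i .
\]
The number $C$ is the average of $\ip{\one_{X_k}-p\one,\one_{Y_l}-p\one}$ over the rectangle. Lemma~\ref{lem:sets}(c) therefore gives $\sum\mu C\le p$, where the sum is over the partition. Since $|C|\le n$, the same sum over the rectangles that are not thin is at most $p+n\delta$.

If a rectangle is not thin, \eqref{eq:kl} and Lemma~\ref{lem:sets}(b) give $\sum_iC_i^-\le8p\ln(1/\mu)+48p$. If $j$ is its assigned element, its fraction of successful pairs is
\[
x_j(E)\,y_j(E')\le C_j+2p\le C+\sum_iC_i^-+2p\le C+8p\ln(1/\mu)+50p .
\]
We sum with the weights $\mu$ and use $\sum\mu\ln(1/\mu)\le\ln Q$. The overall fraction of successful pairs is at most
\[
8p\ln Q+51p+(n+1)\delta\le\tfrac8{250}+o(1).
\]
This is below $1/25$ for large $\Lambda$, a contradiction.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:lower}}

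\begin{proof}
\emph{The instance.}
Let $\gamma=1/2$, $\A=[n]$ and $\St=\{\star,0\}\cup[n]$. Each state other than $\star$ is absorbing, with $K_s=\Delta_\A$ and $\Omega_s=0$. From $\star$, action $i$ nominally leads to $i$ or to $0$, with probability $1/2$ each. Set $K_\star=\{\pi:\pi(Y_l)\le2p\text{ for all }l\}$ and
\[
g_\star(\pi,v)=\min\Big\{\ip{P_0^\pi(\cdot|\star),v},\ \min_{l\in[N]}f_l(\pi,v)\Big\},
\qquad
f_l(\pi,v)=v_0+\frac1{2p}\sum_{i\in Y_l}\pi(i)(v_i-v_0).
\]
For $\pi\in K_\star$, each $f_l(\pi,\cdot)$ is an average of the coordinates of $v$. So $g_\star$ is nondecreasing in $v$ and commutes with adding constants. It is a minimum of functions that are affine in each argument, so it is concave in each argument. Thus $\Omega_\star=\ip{P_0^\pi(\cdot|\star),v}-g_\star\ge0$ is a regularizer as in Def.~\ref{def:r2}. We have $R=1$, and the influence is at most $1+1/(2p)\le\Lambda$. By Lemma~\ref{lem:sets}(a), $K_\star$ contains the uniform distribution $\pi_k$ on each $X_k$.

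Consider the action-independent rewards $r_k=\one_{X_k}$ and $\bar r_l=\one_{[n]\setminus Y_l}$, which vanish at $\star$ and at $0$. The value of an absorbing state is its reward. Playing $\pi_k$ and using Lemma~\ref{lem:sets}(a) gives the first inequality below. The term $f_l$ gives the second:
\begin{equation}
\label{eq:gap}
v^*(\star)\ge\tfrac16\ \text{ under }r_k,\qquad
v^*(\star)\le0\ \text{ under }\bar r_l,\qquad
r_k-\bar r_l\le\one_{X_k\cap Y_l}.
\end{equation}

\emph{Strategies in a simulation.}
Consider a $\frac1{24}$-simulation, started at $\iota(\star)$. For each $k$, there is a policy $\rho_k$ whose return under $\Phi r_k$ is at least $\frac16-\frac1{24}-\frac1{120}$ in every model.

For each $l$, there is a finitely supported distribution $\xi_l$ on $\Uc$ against which every policy has expected return at most $\frac1{24}+\frac1{120}$ under $\Phi\bar r_l$. To see this, view randomized policies as probability measures on the compact product space of deterministic history-dependent policies. These measures form a compact convex set. In each model the return is affine on this set, and it is continuous because of discounting. The minimax theorem then gives $\xi_l$.

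Play $\rho_k$ in a model drawn from $\xi_l$. Stop at an independent time $\sigma$ with $\Pr(\sigma=t)=(1-\gamma')\gamma'^{\,t}$. Draw an original state--action pair from row $(s_\sigma,a_\sigma)$ of $\Phi$ and output its state. With the remaining probability, output nothing. Neither the law of the trajectory nor the perturbation $b$ depends on the reward used to score it. Subtracting the two returns and using \eqref{eq:gap},
\[
\Pr(\text{output}\in X_k\cap Y_l)\ \ge\ \E\big[\big(\Phi(r_k-\bar r_l)\big)(s_\sigma,a_\sigma)\big]\ \ge\ \tfrac16-\tfrac1{12}-\tfrac1{60}=\tfrac1{15}.
\]
Let $t_0=\lceil4/(1-\gamma')\rceil\le10L$, and output nothing if $\sigma\ge t_0$. This loses at most $e^{-4}<1/50$. The success probability thus exceeds $1/25$ for every pair $(k,l)$.

\emph{Counting trajectories.}
Generate all the randomness from independent seeds whose law does not depend on $(k,l)$. By averaging, some fixed value of the seeds succeeds on at least $1/25$ of the pairs. For these seeds, $\sigma<t_0$ is a constant. Each action is a function of $k$ and the past, each next state is a function of $l$ and the past, and the output is a function of the trajectory. The pairs that produce a given trajectory up to time $\sigma$ therefore form a rectangle with a single output. Replace any output outside $[n]$, or a missing one, by an arbitrary element of $[n]$. There are at most $(|\St'||\A'|)^{t_0}$ trajectories, so Lemma~\ref{lem:rect} gives
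\[
10L\ln(|\St'||\A'|)\ge\Lambda/250 .
\]
This is \eqref{eq:lower}.

\emph{Removing the policy constraint.}
The argument used the instance only through \eqref{eq:gap}. Take $K_\star=\Delta_\A$. Let $t=\pi(Y_l)/(2p)$ and $z=(t-3/4)^+$, and for $i\ne\star$ let $\bar v_i=\min\{v_i,\,1+\min_{j\ne\star}v_j\}$. Replace $f_l$ by
\[
\tilde f_l(\pi,v)=\bar v_0+\frac{\sum_{i\in Y_l}\pi(i)(\bar v_i-\bar v_0)}{2p\,(1+16z^3)}-Mz^3\big(7+\norm\pi^2\big).
\]
Since $t\le1+16z^3$, the first two terms form an average of the $\bar v_i$. Hence $\tilde f_l$ is concave and nondecreasing in $v$, and it commutes with adding constants.

It remains to choose $M$ so that $\tilde f_l$ is concave in $\pi$. This function is $C^2$ in $\pi$. Fix a direction $\xi\in\R^\A$ and put $\dot t=\sum_{i\in Y_l}\xi_i/(2p)$. Since $|\bar v_i-\bar v_0|\le1$, the second derivative of the fraction is at most
\[
C\big(z\dot t^2+z^2|\dot t|\norm\xi\big)\le2C\big(z\dot t^2+z^3\norm\xi^2\big),
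\]
for a constant $C$ that depends only on $\Lambda$. The second derivative of $z^3(7+\norm\pi^2)$ is at least
\[
42z\dot t^2-12z^2|\dot t|\norm\xi+2z^3\norm\xi^2\ \ge\ z\dot t^2+z^3\norm\xi^2 ,
\]
because $12z^2|\dot t|\norm\xi\le36z\dot t^2+z^3\norm\xi^2$. So $M=2C$ gives concavity.

Under $r_k$ and $\bar r_l$, the absorbing states have values in $[0,1]$, so $\bar v_i=v_i$. By Lemma~\ref{lem:sets}(a), $z=0$ at every $\pi_k$, so $\tilde f_l=f_l$ there. Under $\bar r_l$ we have $\tilde f_l\le0$ for all $\pi$. Hence \eqref{eq:gap} still holds.
\end{proof}

\end{document}
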